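# Covariate Adjusted Correlation Analysis: The Exact Rate of Approximation to the Oracle

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Two hidden variables are observed after being rescaled and shifted by unknown functions of an observable confounder in $[0,1]^d$. We determine how closely their sample correlation, the oracle estimate, can be reproduced from $n$ distorted observations. The distortions are assumed to be $s$-Hölder, with scale factors bounded away from zero. Given the confounder, the hidden variables have constant means and covariance matrix, positive variances and bounded fourth moments. For $s>d/4$ we construct an estimate that is within $O_p(n^{-4s/(4s+d)})$ of the oracle, whatever the distribution of the confounder. A minimax lower bound of the same order holds for every $s>0$. Consequently, the oracle can be matched up to $o_p(n^{-1/2})$, uniformly over the model, if and only if $s>d/4$. In that range we obtain confidence intervals of oracle length, also for zero means or zero correlation. For multiplicative distortions with an independent confounder of dimension at most four, the rate is exact for all $s>0$.

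*Key words:* binning, confounding, cross-fitting, minimax rate, multiplicative distortion model, oracle estimate, second order asymptotics.

*Running Title:* Oracle Rate for Adjusted Correlation

## 1. Introduction

We study the correlation $\rho$ of two hidden variables $(X,Y)$ whose measurements depend on a confounder $U\in[0,1]^d$. The triples $(U_i,X_i,Y_i)$, $i=1,\dots,n$, are independent and identically distributed, and one observes $U_i$ and

$$\tilde X_i=\phi(U_i)X_i+\phi_a(U_i),\qquad \tilde Y_i=\psi(U_i)Y_i+\psi_a(U_i). \tag{1}$$

All four distorting functions are unknown. The multiplicative model is the case $\phi_a=\psi_a=0$, and the additive model is the case $\phi=\psi=1$. The natural benchmark is the *oracle* $r^\circ$, the sample correlation of the $(X_i,Y_i)$.

Şentürk & Müller (2005) introduced covariate adjusted correlation (Cadcor). Their Theorem 1 states that a binning estimate is asymptotically normal in the multiplicative model, with a variance that involves $\phi$ and $\psi$. It assumes a scalar confounder with a positive Lipschitz density and twice continuously differentiable distortions. It also assumes bounded hidden variables with nonzero means, linear regressions with independent errors in both directions, and $\rho\ne0$.

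The closest later result is that of Zhang, Feng & Zhou (2014). They divide by kernel estimates of the distortions, as in Cui *et al.* (2009), and obtain an asymptotically efficient estimate of $\rho$. Additive distortions were treated by Zhang, Chen & Zhou (2017), and model (1) by Zhang & Lin (2023). These kernel methods rely on smoothness conditions for both the distortions and the density of $U$. In the additive model with Gaussian errors, Tang, Ma & Li (2026) obtain efficiency when the regressions on $U$ are estimated with error $o_p(n^{-1/4})$. For $s$-Hölder functions this corresponds to $s>d/2$.

Efficiency means that the distance from the oracle is $o_p(n^{-1/2})$. How small can this distance be made, and how much smoothness does efficiency require? To our knowledge neither question has been answered for model (1). Under the moment and smoothness conditions stated in the abstract and detailed in Appendix A, both are answered by the sequence

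$$\delta_n=n^{-4s/(4s+d)}.$$

- For $s>d/4$, the distance $O_p(\delta_n)$ is attainable under any distribution of $U$ (Theorem 1). In the setting of Şentürk & Müller, where $d=1$ and $s=2$, this is $O_p(n^{-8/9})$.
- A single tuning, depending only on $n$ and $d$, gives the oracle limit law and a consistent variance estimate for all $s>d/4$ (Theorem 2).
- For every $s>0$, no estimate improves on $\delta_n$ in the minimax sense. This holds even if $U$ is uniform and only one bounded variable is distorted (Theorem 3).
- For $s\le d/4$, the rate $\delta_n$ is attained in the multiplicative model with independent $U$, provided that $s\le1$ or the law of $U$ is known (Theorem 4).

The exponent in $\delta_n$ is familiar from quadratic functionals (Bickel & Ritov, 1988; Robins *et al.*, 2008) and from variance estimation (Shen *et al.*, 2020; Aronow & Lopatto, 2026). There it is the rate for estimating a parameter when $s<d/4$. Our estimate uses a second order correction in the spirit of Robins *et al.* (2008). We implement it by the double cross-fitting of Newey & Robins (2018) and McClean *et al.* (2024), who reach the threshold $d/4$ for the expected conditional covariance under conditions on the covariate density. The new difficulties here are that unknown scales make the problem non-quadratic, and that all remainders must be of order $\delta_n$ although the design is arbitrary and only four moments exist.

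Section 2 expresses $\rho$ through conditional moments. The estimate is introduced in Section 3 and inference in Section 4. Lower bounds and rough distortions are the subject of Section 5. Proofs are given in Section 6, and the Appendix contains the conditions and three lemmas. The paper is theoretical and includes no numerical study.

## 2. Covariate adjustment via conditional moments

Let $\mathcal P(s,L)$ be the class of models satisfying (A1)–(A3) in Appendix A. No normalization of the distortions is needed, because $\rho$ and $r^\circ$ are invariant under increasing affine maps. Put

$$T=(\tilde X,\tilde Y,\tilde X^2,\tilde Y^2,\tilde X\tilde Y)^T,\qquad \mu(u)=E(T\mid U=u),\qquad R(t)=\frac{t_5-t_1t_2}{\sqrt{(t_3-t_1^2)(t_4-t_2^2)}}.$$

Let $\xi,\eta$ be $X,Y$ standardized to mean zero and variance one. Standardizing $\tilde X,\tilde Y$ conditionally on $U$ gives the same variables $\xi,\eta$. Direct differentiation therefore yields

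$$R\{\mu(u)\}=\rho\ \text{ for all }u,\qquad \nabla R\{\mu(U)\}^T\{T-\mu(U)\}=\xi\eta-\tfrac{\rho}{2}(\xi^2+\eta^2)=:\zeta. \tag{2}$$

The variable $\zeta$ is the influence function of the oracle. The first identity shows that observations at which $\mu$ is hard to predict can be discarded without changing the target.

The coordinates of $\mu$ are polynomials in the four distortions, so their $s$-Hölder norms are bounded in terms of $d,s,L$. For $A\ge1$ define

$$\mathcal K(A)=\{t:\ |t|\le A,\ t_3-t_1^2\ge1/A,\ t_4-t_2^2\ge1/A\}.$$

On $\mathcal K(A)$, the function $R$ and its derivatives up to order three are bounded by a fixed power of $2A$. There are constants $c_0,A_0>0$, depending only on $L$, such that the ball of radius $c_0$ about any $\mu(u)$ lies in $\mathcal K(A_0)$.

## 3. Estimation of covariate adjusted correlation and distance from the oracle

Fix a degree $q\ge0$ and let $D=\binom{q+d}{d}$. We use two partitions of $[0,1]^d$ into equal cubes, called bins. The *fine* partition has $m$ bins per axis and $M=m^d$ bins in all. The *coarse* partition has $m_0=\lceil m^{2/3}\rceil$ bins per axis. Split the indices into six folds $I_0,\dots,I_5$ according to their residues modulo 6. Fold labels are also read modulo 6.

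Given a partition, a fold $I$ and a point $u$, call $w=(w_j)_{j\in I}$ *admissible* if $w_j=0$ whenever $U_j$ is outside the bin of $u$, and

$$\sum_{j\in I}w_jp(U_j)=p(u)\quad\text{for all polynomials }p\text{ of degree at most }q.$$

The fine weights minimize $\|w\|_2^2$ among admissible vectors for the fine partition. The coarse weights do so for the coarse partition, under the further constraint $\|w\|_1\le D$. In both cases $\lambda$ denotes the minimum, with $\lambda=\infty$ if the constraints cannot be met, and $\mu(u)$ is predicted by $\sum_jw_jT_j$. For $q=0$ the prediction is the bin mean.

For $i\in I_k$ and $l=1,\dots,5$, predict $\mu(U_i)$ from fold $I_{k+l}$. Use fine weights for $l=1,2$ and coarse weights for $l=3,4,5$. Denote the weights, minima and predictions by $w_i^{(l)}$, $\lambda_i^{(l)}$ and $\hat\mu_i^{(l)}$. The *pilot* $\hat\mu_i$ is the coordinatewise median of the three coarse predictions. Set $J_i=1$ if

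$$\max_{l=1,2}\lambda_i^{(l)}\le1,\qquad \max_{l=3,4,5}\lambda_i^{(l)}\le M^{-1/3},\qquad \hat\mu_i\in\mathcal K(\log M), \tag{3}$$

and $J_i=0$ otherwise. When $J_i=1$, let $H_i=\nabla^2R(\hat\mu_i)$ and

$$Z_i=R(\hat\mu_i)+\nabla R(\hat\mu_i)^T(T_i-\hat\mu_i)+\tfrac12(T_i-\hat\mu_i)^TH_i(T_i-\hat\mu_i)-\tfrac12(T_i-\hat\mu_i^{(1)})^TH_i(T_i-\hat\mu_i^{(2)}).$$

Any product with the factor $J_i$ is zero when $J_i=0$. The proposed estimate is

$$r=\sum_{i=1}^nJ_iZ_i\Big/\sum_{i=1}^nJ_i,$$

with $r=0$ if no observation is retained.

**Theorem 1.** *Let $s>0$, $L\ge1$ and $q\ge\lceil s\rceil-1$, and put $\Delta=m^{-2s}+\sqrt M/n$. There are constants $C,m_*$, depending only on $d,q,s,L$, such that for $m\ge m_*$, $M\le n$ and all $x>0$,*

$$\sup_{\mathcal P(s,L)}P(|r-r^\circ|>x\Delta)\le C\Big(\frac1x+\frac Mn\Big).$$

*In particular, if $s>d/4$ and $m=\lceil n^{2/(4s+d)}\rceil$, then uniformly over $\mathcal P(s,L)$,*

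$$r-r^\circ=O_p\big(n^{-4s/(4s+d)}\big).$$

**Remark 1.** The two quadratic forms in $Z_i$ remove the squared error of the pilot. What is left is cubic in the pilot error or bilinear in the errors of the fine predictions. The choice of $m_0$ makes these two contributions comparable. The median, as in the median-of-means device of Nemirovsky & Yudin (1983), controls the cubic term although $T$ may have only two moments.

**Remark 2.** We do not assume linear regressions between $X$ and $Y$, and this relaxation matters. Conditions (C2) and (C3) of Şentürk & Müller (2005) cannot both hold when $0<|\rho|<1$. Under (C2), $Y$ and the error of the regression of $X$ on $Y$ are independent. They are also linear forms, with nonzero coefficients, in two independent variables, namely $X$ and the error of the regression of $Y$ on $X$. By the Darmois–Skitovich theorem (Kagan *et al.*, 1973), $X$ is then normal, whereas (C3) requires it to be bounded.

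## 4. Asymptotic distribution and variance estimation

Let $\sigma^2=E\zeta^2$ be the asymptotic variance of the oracle. We estimate it by

$$\hat\sigma^2=\frac1n\sum_{i=1}^nJ_i\{\nabla R(\hat\mu_i)^T(T_i-\hat\mu_i)\}^2.$$

**Theorem 2.** *Take $q=\lfloor d/4\rfloor$ and $m=\lfloor(n/\log n)^{1/d}\rfloor$. For every $s>d/4$ and $L\ge1$, we have $r-r^\circ=o_p(n^{-1/2})$ uniformly over $\mathcal P(s,L)$. For each model in this class,*

$$\sqrt n(r-\rho)\xrightarrow{\mathcal D}N(0,\sigma^2),\qquad \hat\sigma^2\xrightarrow{p}\sigma^2.$$

If $\sigma>0$, the interval with endpoints $r\pm z_{\alpha/2}\hat\sigma/\sqrt n$ thus has asymptotic coverage $1-\alpha$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. Its length is asymptotically that of the oracle interval.

**Remark 3.** The value $\rho=0$ is included, so no separate test is needed for it. For $d\le3$ the estimate in Theorem 2 uses only bin means. The tuning in Theorem 2 does not involve $s$, whereas the tuning that gives the optimal rate in Theorem 1 does.

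## 5. Lower bounds and rough distortions

For $0<\omega\le1/2$, let $\mathcal Q(s,\omega)$ consist of the multiplicative models with the following properties:

- $U$ is uniform on $[0,1]^d$ and independent of $(X,Y)$.
- $X$ and $Y$ take values in $[1/4,8]$ and have variances at least $1/20$.
- $\psi\equiv1$, $E\phi(U)=1$ and $\|\phi-1\|_s\le\omega$, where $\|\cdot\|_s$ is the Hölder norm of Appendix A.

Then $\mathcal Q(s,\omega)\subset\mathcal P(s,L)$ for $L\ge10^4$.

**Theorem 3.** *For all $d\ge1$, $s>0$ and $0<\omega\le1/2$ there is $c>0$ such that, for all large $n$,*

$$\inf_{\tilde r}\sup_{\mathcal Q(s,\omega)}P(|\tilde r-r^\circ|\ge c\delta_n)\ge\tfrac13.$$

*The infimum is over all functions of the observed data. The same bound holds with $\rho$ in place of $r^\circ$.*

For $L\ge10^4$, the rate in Theorem 1 is therefore minimax, and uniform $o_p(n^{-1/2})$ approximation of the oracle is possible exactly when $s>d/4$. For $s<d/4$, not even $\rho$ can be estimated uniformly at rate $n^{-1/2}$.

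**Theorem 4.** *Let $s\le d/4$. Consider the multiplicative models in $\mathcal P(s,L)$ with $U$ independent of $(X,Y)$. If $s\le1$, or if the distribution of $U$ is known, there is an estimate $\tilde r$ for which $\tilde r-\rho$ and $\tilde r-r^\circ$ are $O_p(\delta_n)$, uniformly over these models.*

**Remark 4.** For the multiplicative model with an independent confounder, Theorems 1, 3 and 4 give the exact rate for all $s>0$ when $d\le4$. Below the threshold we leave two cases without a matching upper bound. One is an unknown distribution of $U$ with $1<s<d/4$, a range in which the exponent is known to change in variance estimation (Aronow & Lopatto, 2026). The other is the presence of additive distortions.

## 6. Proofs of the main results

In the proofs of Theorems 1 and 2, $C$ denotes constants depending only on $d,q,s,L$. Let $\mathcal U=\sigma(U_1,\dots,U_n)$ and $\mu_i=\mu(U_i)$, and put

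$$\varepsilon_i=T_i-\mu_i,\qquad e_i=\mu_i-\hat\mu_i,\qquad f_i^{(l)}=\hat\mu_i^{(l)}-\mu_i.$$

Given $\mathcal U$, the $\varepsilon_i$ are independent and centred, with second moments at most $C$. Write $f_i^{(l)}=\beta_i^{(l)}+\nu_i^{(l)}$, where $\nu_i^{(l)}=\sum_jw_{ij}^{(l)}\varepsilon_j$ and $\beta_i^{(l)}$ is $\mathcal U$-measurable. Admissible weights reproduce the Taylor polynomial of $\mu$ at $U_i$ of degree $\lceil s\rceil-1$. Hence

$$|\beta_i^{(l)}|\le Cm^{-s}\|w_i^{(l)}\|_1\ \ (l\le2),\qquad |\beta_i^{(l)}|\le Cm_0^{-s}\ \ (l\ge3),\qquad E(|\nu_i^{(l)}|^2\mid\mathcal U)\le C\lambda_i^{(l)}. \tag{4}$$

When $J_i=1$, define

$$a_i=R(\hat\mu_i)+\nabla R(\hat\mu_i)^Te_i+\tfrac12e_i^TH_ie_i-\rho,\qquad g_i=\nabla R(\hat\mu_i)+H_ie_i-\nabla R(\mu_i). \tag{5}$$

For $i\in I_k$, the quantities $J_i,H_i,e_i,a_i,g_i$ depend only on $\mathcal U$ and on folds $k+3,k+4,k+5$. Given $\mathcal U$, this group, $\varepsilon_i$, $\nu_i^{(1)}$ and $\nu_i^{(2)}$ are therefore mutually independent.

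*Proof of Theorem 1.* Substitute $T_i-\hat\mu_i=\varepsilon_i+e_i$ and $T_i-\hat\mu_i^{(l)}=\varepsilon_i-f_i^{(l)}$ in $Z_i$. The terms $\varepsilon_i^TH_i\varepsilon_i$ cancel, and (2) gives

$$Z_i-\rho-\zeta_i=a_i+\varepsilon_i^T\big\{g_i+\tfrac12H_i(f_i^{(1)}+f_i^{(2)})\big\}-\tfrac12f_i^{(1)T}H_if_i^{(2)}. \tag{6}$$

We show that each of the three terms, multiplied by $J_i$ and summed over a fold $I_k$, has $L^1$ norm at most $Cn\Delta$. Note that $n\Delta\ge\sqrt M\ge1$.

For $l=1,2$ let

$$V_i^{(l)}=\big(m^{-2s}\|w_i^{(l)}\|_1^2+\lambda_i^{(l)}\big)1\{\lambda_i^{(l)}\le1\}.$$

This is a function of $U_i$ and the design points of $I_{k+l}$. By Lemma 1(a),

$$nEV_i^{(l)}\le C(nm^{-2s}+M)\le Cn^2\Delta^2. \tag{7}$$

By (4), Lemma 2(b) and conditional independence,

$$E(J_i|H_if_i^{(l)}|^2\mid\mathcal U)\le CV_i^{(l)},\qquad E(J_i|H_i\beta_i^{(l)}|^2\mid\mathcal U)\le CV_i^{(l)}. \tag{8}$$

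For the first term of (6), the required bound is Lemma 2(c). The summands of the second term are independent and centred given $\mathcal U$ and the other five folds. By Lemma 2(c), (7) and (8), their sum has second moment at most $C(n\Delta+n^2\Delta^2)\le Cn^2\Delta^2$.

For the third term, use

$$f_i^{(1)T}H_if_i^{(2)}=\beta_i^{(1)T}H_i\beta_i^{(2)}+f_i^{(1)T}H_i\nu_i^{(2)}+\beta_i^{(2)T}H_i\nu_i^{(1)}.$$

By (4), Lemmas 1(a) and 2(b), and the Cauchy–Schwarz inequality, $E|J_i\beta_i^{(1)T}H_i\beta_i^{(2)}|\le Cm^{-2s}$.

Next put $c_i=J_iH_if_i^{(1)}$ and

$$S=\sum_{i\in I_k}c_i^T\nu_i^{(2)}=\sum_{j\in I_{k+2}}\Big(\sum_{i\in I_k}w_{ij}^{(2)}c_i\Big)^T\varepsilon_j.$$

The coefficients of the $\varepsilon_j$ depend only on $\mathcal U$ and on folds other than $I_{k+2}$. The inner sum involves only those $i$ for which $U_i$ is in the bin of $U_j$ and $\lambda_i^{(2)}\le1$. Apply the Cauchy–Schwarz inequality to it, sum over $j$, and use (8). Writing $i\sim i'$ when $U_i$ and $U_{i'}$ share a fine bin, we get

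$$ES^2\le C\sum_jE\Big|\sum_iw_{ij}^{(2)}c_i\Big|^2\le C\sum_{i,i'\in I_k}E\big[V_i^{(1)}\min(\lambda_{i'}^{(2)},1)1\{i\sim i'\}\big].$$

A term with $i'=i$ is at most $EV_i^{(1)}$. For $i'\ne i$, condition on $U_i$ and the design points of $I_{k+1}$. These are independent of $U_{i'}$ and $I_{k+2}$, so Lemma 1(a) bounds the term by $Cn^{-1}EV_i^{(1)}$. Thus $ES^2\le Cn^2\Delta^2$ by (7). The sum of the $J_i\beta_i^{(2)T}H_i\nu_i^{(1)}$ is treated identically, with the two folds interchanged and the second bound in (8). Adding over the six folds gives

$$E\Big|\sum_iJ_i(Z_i-\rho-\zeta_i)\Big|\le Cn\Delta. \tag{9}$$

It remains to account for the discarded observations. With $n_J=\sum_iJ_i$ and $\bar\zeta=n^{-1}\sum_i\zeta_i$,

$$n_J(r-\rho-\bar\zeta)=\sum_iJ_i(Z_i-\rho-\zeta_i)-\sum_i(1-J_i)\zeta_i+(n-n_J)\bar\zeta. \tag{10}$$

Within a fold, the variables $(1-J_i)\zeta_i$ are independent and centred given $\mathcal U$ and the other folds. By Lemma 2(a), the second sum in (10) therefore has second moment at most $CM$.

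The same lemma gives $E(n-n_J)\le CM$, and so $E(n-n_J)^2\le CnM$. Since $E\bar\zeta^2\le C/n$, the last term of (10) has $L^1$ norm at most $C\sqrt M$. Together with (9), the right side of (10) has $L^1$ norm at most $Cn\Delta$.

Finally, $P(n_J<n/2)\le CM/n$. Markov's inequality and Lemma 3 now yield the first assertion. For the second, the stated $m$ gives $\Delta\asymp\delta_n$ and $M\asymp n^{2d/(4s+d)}=o(n)$. ∎

*Proof of Theorem 2.* Replace $s$ by $\min(s,q+1)$, which still exceeds $d/4$, and enlarge $L$ if necessary. Theorem 1 then applies, with $M/n\to0$ and $\sqrt n\Delta\to0$. This proves the first assertion. The limit law follows from Lemma 3 and the central limit theorem.

Let $\hat\zeta_i=J_i\nabla R(\hat\mu_i)^T(T_i-\hat\mu_i)$. Then

$$\hat\zeta_i-\zeta_i=J_i\{\nabla R(\hat\mu_i)-\nabla R(\mu_i)\}^T\varepsilon_i+J_i\nabla R(\hat\mu_i)^Te_i-(1-J_i)\zeta_i.$$

By Lemma 2(a,d) and conditional independence, $E(\hat\zeta_i-\zeta_i)^2\le C(\Delta^{2/3}+M/n)\to0$. Since $n^{-1}\sum_i\zeta_i^2\to\sigma^2$ in probability, so does $\hat\sigma^2$. ∎

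*Proof of Theorem 3.* We use the chi-square method for mixtures (see Tsybakov, 2009). As in the variance lower bounds of Shen *et al.* (2020), a random distortion is made to imitate extra noise. Random phases make this imitation exact for a single observation. Constants $c,C>0$ now depend only on $d$ and $s$.

*Step 1: the models.* Let $m=\lceil n^{2/(4s+d)}\rceil$, $M=m^d$ and $\tau=\kappa m^{-s}$, where $\kappa\le1/4$ is a small constant. Fix a smooth function $\chi$ that equals one on $[0,1]^d$ and vanishes outside $(-1/2,3/2)^d$. Let $\theta_j$, $j\in\{0,\dots,m-1\}^d$, be independent and uniform on $[0,2\pi]$, and define

$$W_\theta(u)=\cos\Big\{\sum_j\theta_j\chi(mu-j)\Big\}.$$

On the bin $B_j=(j+[0,1]^d)/m$ the coefficient of $\theta_j$ is one. Hence, for every $u$, $W_\theta(u)$ has the law of the cosine $W$ of a uniform angle. Moreover, the restriction of $W_\theta$ to $B_j$ involves only the $\theta_{j'}$ with $\|j-j'\|_\infty\le1$. The bins thus fall into $3^d$ classes, according to $j$ modulo 3, within each of which these restrictions are independent.

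Let $U$, $Y$, $G$ and $W$ be independent. Here $U$ is uniform, $Y$ is uniform on $[1,2]$, and $G$ has density $p(z)=\frac32(1-|z|)_+^2$. With $b_\theta=\int e^{\tau W_\theta(u)}du$, consider the models

$$P_0:\quad \phi\equiv1,\quad X=Ye^{G+\tau W};\qquad\qquad P_\theta:\quad \phi=e^{\tau W_\theta}/b_\theta,\quad X=b_\theta Ye^G.$$

Under $P_\theta$, the derivatives of $\phi-1$ of order $k\le\lceil s\rceil$ are bounded by $C\tau m^k$. Therefore $\|\phi-1\|_s\le C\kappa\le\omega$ for small $\kappa$.

In all the models $X=YV$, with $V$ independent of $Y$, $e^{-5/4}\le V\le e^{5/4}$ and $EV\ge e^{-1/4}$. Thus $X\in[1/4,8]$ and $\operatorname{var}X\ge(EV)^2/12\ge1/20$. All the models belong to $\mathcal Q(s,\omega)$.

*Step 2: the observed samples are close in law.* Observing $(U,\tilde X,\tilde Y)$ is equivalent to observing $U$, $Y$ and $\log(\tilde X/Y)$. Put $p_v(z)=p(z-\tau v)$ and $\bar p=Ep_W$. Given $(U,Y)$, the third variable has density $p_{W_\theta(U)}$ under $P_\theta$ and $\bar p$ under $P_0$. We claim that

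$$\int(p_v-\bar p)^2/\bar p\le C\tau^2\qquad(|v|\le1). \tag{11}$$

Let $t=1+\tau-|z|$. All these densities vanish when $t\le0$. For $t>0$ we have $|p'(z-\tau v)|\le3t$, so $|p_v(z)-\bar p(z)|\le6\tau t$.

If $z>1/2$ and $1-W\le t$, then $1-|z-\tau W|=t-\tau(1-W)\ge t/2$. Since $P(1-W\le t)\ge\sqrt{2t}/\pi$, it follows that $\bar p(z)\ge ct^{5/2}$. This bound holds for $z<-1/2$ by symmetry, and for $|z|\le1/2$ because $\bar p\ge3/32$ there. Now (11) follows from the integrability of $t^{-1/2}$ at zero.

Let $\Gamma(v,v')=\int(p_v-\bar p)(p_{v'}-\bar p)/\bar p$. For independent copies $\theta,\theta'$, put

$$\Gamma_j=\int_{B_j}\Gamma\{W_\theta(u),W_{\theta'}(u)\}\,du.$$

By (11), $|\Gamma_j|\le C\tau^2/M$. Also $E\Gamma_j=0$, because $W_\theta(u)$ has the law of $W$.

Let $Q_0$ be the law of the observed sample under $P_0$, and let $\bar Q$ be its law under $P_\theta$, averaged over $\theta$. Apply Hölder's inequality across the $3^d$ classes and Hoeffding's lemma within each class. This gives

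$$1+\chi^2(\bar Q,Q_0)=E\Big(1+\sum_j\Gamma_j\Big)^n\le E\exp\Big(n\sum_j\Gamma_j\Big)\le\exp(Cn^2\tau^4/M)\le\exp(C\kappa^4).$$

Fix $\kappa$ so small that the total variation distance between $\bar Q$ and $Q_0$ is at most $1/4$. Every test between them then has error probabilities summing to at least $3/4$.

*Step 3: the targets are separated.* For positive $V$ independent of $Y$, a direct calculation gives

$$\operatorname{corr}(YV,Y)=h\{EV^2/(EV)^2\},\qquad h(x)=(28x-27)^{-1/2}.$$

Put $x_1=Ee^{2G}/(Ee^G)^2$. Under every $P_\theta$ we have $\rho=h(x_1)$. Under $P_0$ we have $\rho=h\{x_1(1+v_0)\}$, where $v_0=\operatorname{var}(e^{\tau W})/(Ee^{\tau W})^2\in[c\tau^2,1]$. These two values differ by at least $c\tau^2$, and $\tau^2\asymp\delta_n$. Testing by the nearer value and using Step 2 proves the assertion for $\rho$.

For the assertion on $r^\circ$, let $r^*$ be the sample correlation of the observed pairs. Under $P_0$, $r^\circ=r^*$. Under $P_\theta$, the observed pair has correlation $h\{x_1(1+v_\theta)\}$, where

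$$1\ge v_\theta=\operatorname{var}\phi(U)\ge c\tau^2\Big\{\int W_\theta^2-\Big(\int W_\theta\Big)^2\Big\}.$$

As functions of $\theta$, the two integrals have means $1/2$ and $0$, and variances $O(1/M)$. Hence $v_\theta\ge c\tau^2/4$ with probability tending to one.

Now apply Lemma 3 to the hidden pairs and to the observed pairs. All variables are bounded, their variances are at least $1/20$, and $|\tilde X-X|\le C\tau$. The two influence functions therefore differ by at most $C\tau$, and both are centred. Uniformly in $\theta$,

$$r^\circ-r^*=h(x_1)-h\{x_1(1+v_\theta)\}+O_p(\tau n^{-1/2}+n^{-1}).$$

The remainder is $o_p(\tau^2)$, since $n\tau^2\to\infty$. Thus, for some $c_1>0$, we have $r^\circ-r^*\ge2c_1\tau^2$ with probability tending to one under the mixture.

Given any $\tilde r$, reject $Q_0$ when $\tilde r-r^*\ge c_1\tau^2$. Outside an event of vanishing probability, either kind of error implies $|\tilde r-r^\circ|\ge c_1\tau^2$. By Step 2, this last event has probability at least $3/8-o(1)$ under $P_0$ or under some $P_\theta$. ∎

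*Proof of Theorem 4.* Take $m=\lceil n^{2/(4s+d)}\rceil$, so that $M\ge n$. By Lemma 3, $r^\circ-\rho=O_p(n^{-1/2})=O_p(\delta_n)$, so it suffices to estimate $\rho$. Following Delaigle *et al.* (2016), we normalize by absolute means. Define

$$Q_{XY}=\operatorname{cov}(X,Y)/(E|X|\,E|Y|),$$

and define $Q_{XX}$ and $Q_{YY}$ likewise. Then $\rho=Q_{XY}/\sqrt{Q_{XX}Q_{YY}}$.

The inequality $EX^2\le(E|X|)^{2/3}(EX^4)^{1/3}$ and its analogue for $Y$ show that all denominators here are bounded away from zero. It is therefore enough to estimate each $Q$ at rate $\delta_n$. We treat $Q_{XY}$; the other two are special cases.

Suppose first that $s\le1$. We use differences of close observations, as in Robins *et al.* (2008) and Shen *et al.* (2020). Within each fine bin, form as many disjoint pairs $(i,j)$ as possible, in order of index. Let $N$ be the total number of pairs, and set

$$\hat Q_{XY}=\frac{N^{-1}\sum(\tilde X_i-\tilde X_j)(\tilde Y_i-\tilde Y_j)}{N^{-1}\sum(|\tilde X_i\tilde Y_j|+|\tilde X_j\tilde Y_i|)}.$$

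Write $\phi_i=\phi(U_i)$ and $\psi_i=\psi(U_i)$, and let $\gamma=N^{-1}\sum(\phi_i\psi_i+\phi_j\psi_j)\ge2L^{-2}$. Within a pair, $(\phi_i-\phi_j)(\psi_i-\psi_j)=O(m^{-2s})$. Given $\mathcal U$, the numerator and denominator thus have means $\gamma\operatorname{cov}(X,Y)+O(m^{-2s})$ and $\gamma E|X|E|Y|+O(m^{-2s})$. Their conditional variances are $O(1/N)$.

To bound $N$, note that it is at least one third of the number of observations that share a bin with another observation. Bins of probability at least $1/(2M)$ carry at least half of the mass, so

$$EN\ge\frac n6\Big[1-\Big(1-\frac1{2M}\Big)^{n-1}\Big]\ge\frac{cn^2}{M}\asymp\delta_n^{-2}.$$

Let $N_{-i}$ be the number of pairs when observation $i$ is deleted. Then $N-N_{-i}\in\{0,1\}$, and it equals one for at most $2N$ indices. The Efron–Stein inequality gives $\operatorname{var}N\le\sum_iE(N-N_{-i})^2\le2EN$. Hence $N\ge EN/2$ with probability tending to one, and $\hat Q_{XY}-Q_{XY}=O_p(\delta_n)$.

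Suppose next that the law $P_U$ of $U$ is known. Let $\Pi$ be the orthogonal projection in $L^2(P_U)$ onto the functions that are polynomials of degree at most $q=\lceil s\rceil-1$ on each fine bin, and let $K$ be its kernel. Put

$$S(A,B)=\frac1{n(n-1)}\sum_{i\ne j}K(U_i,U_j)A_iB_j,\qquad \hat Q_{XY}=\frac{n^{-1}\sum_i\tilde X_i\tilde Y_i-S(\tilde X,\tilde Y)}{S(|\tilde X|,|\tilde Y|)}.$$

With $\gamma=\langle\phi,\psi\rangle\ge L^{-2}$, we have

$$\langle\Pi\phi,\Pi\psi\rangle=\gamma-\langle\phi-\Pi\phi,\psi-\Pi\psi\rangle=\gamma+O(m^{-2s}).$$

The numerator and denominator therefore have means of the same form as before. Since $\Pi$ is a contraction and $EK(U_1,U_2)^2\le DM$, the Hoeffding decomposition bounds their variances by $C(n^{-1}+Mn^{-2})=O(\delta_n^2)$. ∎

## Appendix

### Appendix A: Technical conditions

For $s>0$ let $k=\lceil s\rceil-1$. The norm $\|f\|_s$ is the maximum of the suprema of the partial derivatives of $f$ of orders $0,\dots,k$ and the $(s-k)$-Hölder constants of those of order $k$. The class $\mathcal P(s,L)$, $L\ge1$, is defined by the following conditions.

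**(A1)** $U$ takes values in $[0,1]^d$. Its distribution is otherwise arbitrary.

**(A2)** The conditional mean vector and covariance matrix of $(X,Y)$ given $U$ do not depend on $U$. Both variances are at least $1/L$, and $E(X^4+Y^4\mid U)\le L$ almost surely.

**(A3)** The norms $\|\phi\|_s,\|\psi\|_s,\|\phi_a\|_s,\|\psi_a\|_s$ are at most $L$, and $\phi,\psi\ge1/L$.

Condition (A2) holds for some $L$ whenever $U$ is independent of $(X,Y)$, the variances are positive and the fourth moments are finite. We set $r^\circ=0$ if a sample variance vanishes.

### Appendix B: Auxiliary results

Part (a) of the first lemma uses the exchangeability argument for leverages of Forster & Warmuth (2002). Part (b) applies repeatedly the maximal volume bases that Awerbuch & Kleinberg (2008) call barycentric spanners.

**Lemma 1.** *Let $w$ and $\lambda$ be computed from a fold of size $N$, at an independent point $U$ with the same distribution as its design points.*

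*(a) For the fine weights and every fine bin $B$,*

$$E[\min(\lambda,1)1\{U\in B\}]\le\frac{2D}{N+1},\qquad E[\|w\|_1^2\,1\{\lambda\le1\}]\le2D.$$

*(b) For the coarse weights and $0<t\le1$, $P(\lambda>t)\le2D^2m_0^d/\{(N+1)t\}$.*

*Proof.* Pool the $N+1$ exchangeable points, and compute $w_i,\lambda_i$ at each of them from the other $N$. Consider a bin containing $\ell$ points. Let $x_1,\dots,x_\ell\in\mathbb R^D$ be their vectors of monomials of degree at most $q$.

(a) Let $\Pi$ be the orthogonal projection in $\mathbb R^\ell$ onto the column space of the matrix with rows $x_i^T$. Admissible weights at point $i$ correspond to vectors $v\in\ker\Pi$ with $v_i=1$, through $w_j=-v_j$ for $j\ne i$. The minimum of $\|v\|_2^2$ over such vectors is $1/(1-\Pi_{ii})$, and there are none if $\Pi_{ii}=1$.

Therefore $1+\lambda_i=1/(1-\Pi_{ii})$, which gives $\min(\lambda_i,1)\le2\Pi_{ii}$. Since $\operatorname{tr}\Pi\le D$ and $\|w_i\|_1^2\le\ell\lambda_i$, summation over the bin yields

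$$\sum_i\min(\lambda_i,1)\le2D,\qquad \sum_i\|w_i\|_1^2\,1\{\lambda_i\le1\}\le2D\ell.$$

Take expectations and use exchangeability, after summing the second bound over all bins.

(b) Among the $x_i$, select a basis of their span with maximal volume. By Cramer's rule, every $x_i$ is a combination of this basis with coefficients in $[-1,1]$. Remove the basis and repeat the selection $k=\lceil D/t\rceil$ times in all, stopping if no points remain. At most $kD\le2D^2/t$ points are removed.

A point that remains has $k$ such representations, with disjoint supports that do not contain it. Their average is admissible and satisfies $\|w\|_1\le D$ and $\|w\|_2^2\le D/k\le t$. So at most $2D^2/t$ points per bin have $\lambda_i>t$. Sum over the bins and use exchangeability. ∎

**Lemma 2.** *Under the conditions of Theorem 1, with $a_i,g_i$ as in (5):*

*(a) $P(J_i=0)\le CM/n$;*

*(b) $E(J_i\|H_i\|^2\mid\mathcal U)\le C$;*

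*(c) $E\{J_i(|a_i|+|g_i|^2)\}\le C\Delta$;*

*(d) $E[J_i\{|\nabla R(\hat\mu_i)-\nabla R(\mu_i)|^2+|\nabla R(\hat\mu_i)^Te_i|^2\}]\le C\Delta^{2/3}$.*

*Proof.* Let $F\in\mathcal U$ be the event that the first two conditions in (3) hold, and put $\Lambda=\max_{l\ge3}\lambda_i^{(l)}$. Every fold has size $N\ge n/6-1$, and $m_0^d\le CM^{2/3}$. Lemma 1 gives

$$P(F^c)\le CM/n,\qquad E(1_F\Lambda^{3/2})\le C\frac{M^{2/3}}n\int_0^{M^{-1/3}}t^{-1/2}dt\le C\frac{\sqrt M}n. \tag{12}$$

If a median of three numbers is farther than a given distance from a target, then so are at least two of the numbers. The three coarse predictions are independent given $\mathcal U$. By (4) and Chebyshev's inequality, applied to each coordinate, we have on $F$

$$P(|e_i|>Cm_0^{-s}+t\mid\mathcal U)\le C\Lambda^2/t^4\qquad(t>0).$$

Integrating this bound, and using $m_0^{-3s}\le m^{-2s}$ and (12), we obtain

$$E(1_F|e_i|^3)\le C\{m^{-2s}+E(1_F\Lambda^{3/2})\}\le C\Delta. \tag{13}$$

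Choose $m_*$ so that $Cm_0^{-s}\le c_0/2$ and $\log M\ge A_0$. On $F$ we have $\Lambda\le M^{-1/3}$, and hence

$$P(|e_i|>c_0\mid\mathcal U)\le C\Lambda^2\le CM^{-1/6}\Lambda^{3/2}. \tag{14}$$

If $F$ occurs and $|e_i|\le c_0$, then $J_i=1$. So (a) follows from (12) and (14).

On the same event, the segment from $\mu_i$ to $\hat\mu_i$ lies in $\mathcal K(A_0)$. Taylor's formula and $R(\mu_i)=\rho$ give

$$\|H_i\|\le C,\qquad |a_i|\le C|e_i|^3,\qquad |g_i|^2\le C|e_i|^4\le C|e_i|^3,$$

and the expression in braces in (d) is at most $C|e_i|^2$. By (13) and Hölder's inequality, this event contributes no more than the bounds claimed in (b)–(d).

On the remaining event $\{J_i=1,|e_i|>c_0\}$, the pilot lies in $\mathcal K(\log M)$. All the quantities in (b)–(d) are then at most $C(\log M)^{k_0}$ for an absolute constant $k_0$. By (14), their conditional expectations over this event are at most $C1_F\Lambda^{3/2}$. This is bounded by $C$ and has expectation at most $C\Delta$. Since $\Delta\le2$, assertions (b)–(d) follow. ∎

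**Lemma 3.** *For independent identically distributed pairs with variances at least $1/L$ and fourth moments at most $L$, and for all $x>0$,*

$$P(|r^\circ-\rho-\bar\zeta|>x/n)\le C(x^{-1}+n^{-1}),$$

*where $C$ depends only on $L$.*

*Proof.* Let $\bar T$ be the sample mean of $(X,Y,X^2,Y^2,XY)^T$ and let $t$ be its expectation. Then $E|\bar T-t|^2\le C/n$, so $P(|\bar T-t|>c_0)\le C/n$. When $|\bar T-t|\le c_0$, we have $r^\circ=R(\bar T)$. Taylor's formula and (2), applied without distortion, give $|r^\circ-\rho-\bar\zeta|\le C|\bar T-t|^2$. The result follows from Markov's inequality. ∎
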